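# A Deterministic Online Johnson–Lindenstrauss Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding is *online* if it publishes the image of each point before seeing the next one, and never revises it. Random projections do this with $O(\log n)$ coordinates, provided the points do not depend on the images already published. We remove this assumption. We give a deterministic online embedding that preserves all distances among any $n$ points of the Euclidean unit ball, up to a factor $1\pm\varepsilon$ and an additive error $\eta$, with $(\varepsilon^{-1}\log n)^{O(1/\sqrt\varepsilon)}\log^3(1/\eta)$ coordinates. For fixed $\varepsilon$ and polynomial aspect ratio, this gives distortion $1+\varepsilon$ in polylogarithmic dimension against an adaptive adversary. The only earlier bound we know is linear in $n$. We also prove that the embedding has to depend on the history: a map fixed in advance needs $\Omega(n)$ coordinates, even if it is nonlinear, random and secret.

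**Keywords:** Dimension Reduction; Online Algorithms; Adaptive Adversaries; Metric Embeddings.

## 1 Introduction

The Johnson–Lindenstrauss (JL) lemma maps $n$ Euclidean points into dimension $O(\varepsilon^{-2}\log n)$ while changing each distance by a factor $1\pm\varepsilon$ (Johnson and Lindenstrauss, 1984). It is a basic tool in nearest neighbor search (Indyk and Motwani, 1998) and in learning with a margin (Arriaga and Vempala, 1999). The map can be drawn before the data are seen, so points can be compressed as they arrive.

This guarantee requires the data to be independent of the map. In an interactive system, the next input may be produced by a user or a learner who has seen the earlier compressed vectors. A linear map into $\mathbb R^m$ then fails quickly, because the images of $m+1$ independent vectors reveal a vector in its kernel.

Formally, at each time $j=1,2,\dots$ an adversary reveals a point $x_j$ of the unit ball $\mathbb B\subset\mathbb R^d$, and the algorithm answers with a finitely supported vector $y_j\in\ell_2$. The answers are *$(\varepsilon,\eta)$-accurate* if
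$$\big|\,\|y_i-y_j\|-\|x_i-x_j\|\,\big|\le\varepsilon\|x_i-x_j\|+\eta\qquad\text{for all } i,j. \tag{1}$$
If the points are $1/\Phi$-separated and $\eta=\varepsilon/\Phi$, all distances are preserved up to a factor $1\pm2\varepsilon$. The adversary is *oblivious* if it fixes the sequence in advance. It is *adaptive* if $x_j$ may depend on $y_1,\dots,y_{j-1}$. A deterministic algorithm that is accurate on every sequence withstands every adaptive adversary.

This is the Euclidean case of the online embedding problem of Indyk et al. (2010). Offline, the optimal dimension is known (Larsen and Nelson, 2017; Jain, 2026), and a JL map can be found deterministically from the whole point set (Engebretsen et al., 2002). Online, Gram–Schmidt orthogonalization is deterministic and exact, but it uses $n$ coordinates. To our knowledge, no sublinear bound was known for distortion close to $1$ against an adaptive adversary.

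Does dimension reduction survive when the data react to the embedding? We prove that it does, with polylogarithmically many coordinates and without knowing $n$ in advance (Theorem 4).

Section 2 reviews earlier work and states our main geometric tool. Section 3 shows that no fixed map solves the problem. Section 4 constructs the embedding. The proofs of two lemmas, and the standard facts we use, are in the appendix.

## 2 Online Embeddings

**Related work.** Hardt and Woodruff (2013) showed that linear sketches can be attacked even when only norm estimates are released. Robust streaming algorithms respond by keeping many sketches and hiding them from the adversary (Hassidim et al., 2020). In our problem the sketches are the public output.

Adaptive distance estimation (Cherapanamjeri and Nelson, 2020) and terminal embeddings (Mahabadi et al., 2018; Narayanan and Nelson, 2019) preserve the distances from an arbitrary query to a *fixed* set. They do not preserve distances between queries. Prioritized embeddings (Elkin et al., 2015; Mahabadi et al., 2018) give few coordinates to the first points of a list that is fixed in advance. For general metrics, deterministic online embeddings into Euclidean space need polynomial distortion (Newman and Rabinovich, 2020). Licht et al. (2026) study that problem for targets of constant dimension.

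**Elements of analysis.** Throughout, $C$ is an absolute constant whose value may change, and $\log$ is the natural logarithm. We write $\mathcal N(Z,\rho)$ for the least number of balls of radius $\rho$ that cover $Z$. When two inputs are compared, $\Delta f$ is the difference between the corresponding values of $f$.

**Definition 1 (Split).** A *split* is a triple of maps $\ell,\mu,r:\mathbb R^d\to\mathbb R^d$, called its left, middle and right parts. The *trivial split* is $(\mathrm{id},0,0)$.

The next lemma is proved in Appendix A.1.

**Lemma 2 (Splitting).** Let $\beta\in(0,1/2]$, $\gamma\in(0,1]$ and $N\ge2$. Let $S\subset\mathbb R^d$ contain $0$ and have at most $N$ points. There is a split with the following properties.

(a) It agrees with the trivial split on $S$.

(b) For any two inputs $u,u'\in\mathbb R^d$,
$$\big|\,\|\Delta\ell\|^2+\|\Delta\mu\|^2+\|\Delta r\|^2-\|\Delta u\|^2\big|\le2\beta^2\|\Delta\mu\|^2+\gamma\|\Delta u\|^2. \tag{2}$$

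(c) The set $Z=\{(\ell(u),\mu(u)):\|u\|\le2\}$ satisfies, for $0<\rho\le1$,
$$\log\mathcal N(Z,\rho)\le(2/\gamma)^{C/\beta}\,\log N\,\log(2/\rho).$$

We will compose splits along a binary tree of depth $\log n$, passing on only the left and right parts. The first error term in (2) is charged to the middle part, which leaves the tree, so it does not accumulate with depth. The second term does accumulate, but reducing it costs only a polynomial in $1/\gamma$. This accounting is modeled on the sparse vector technique of differential privacy (see Dwork and Roth, 2014).

## 3 What a Fixed Map Can and Can't Do

An algorithm uses a *fixed map* if it draws a measurable $F:\mathbb B\to\mathbb R^m$ at the start and answers $y_j=F(x_j)$. Against an oblivious adversary, a Gaussian matrix with $m=O(\varepsilon^{-2}\log n)$ rows is $(\varepsilon,0)$-accurate with high probability.

### 3.1 A Linear Lower Bound against an Adaptive Adversary

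One might hope that a secret nonlinear map avoids the kernel attack. The following result rules this out.

**Theorem 3.** Let $m\ge1$, $d\ge10m$ and $n=40000m+3$. There is a randomized adaptive adversary such that, for every measurable $F:\mathbb B\to\mathbb R^m$, with probability at least $3/4$ some $i,j\le n$ satisfy
$$\big|\,\|F(x_i)-F(x_j)\|-\|x_i-x_j\|\,\big|>10^{-4}.$$

The statement holds for each $F$, hence also for a random one. A fixed map therefore needs $\Omega(\min(n,d))$ coordinates. The reason is that an accurate map is nearly linear on average, and its linear part can be learned.

### 3.2 Proof of Theorem 3

By restricting to a subspace, assume $d=10m$. Put $c=10^{-4}$ and $N=20000m$. Call a pair of points *bad* if $F$ changes its distance by more than $c$. For a unit vector $x$, let $f(x)$ be $F(x)-F(0)$ normalized to length one, or a fixed unit vector if this difference is zero. If $(0,x)$ is not bad, then $f(x)$ is within $c$ of $F(x)-F(0)$.

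The adversary first submits $0$ and $N$ independent pairs $(v_i,v_i')$, each uniform among pairs of unit vectors with inner product $-1/2$. It computes
$$\widehat\Pi=\frac dN\sum_i f(v_i)v_i^\top$$
and the orthogonal projection $P$ onto the row space of $\widehat\Pi$. It then submits a fresh uniform unit vector $v$ and its reflection $v'=2Pv-v$.

Let $p$ be the probability that $\{0,v_1,v_1'\}$ contains a bad pair. If $p>c$, the first batch contains a bad pair with probability at least $1-e^{-2}>3/4$. So assume $p\le c$.

When this triple has no bad pair, $\|f(v_1)-f(v_1')\|\ge\sqrt3-3c$, so $\langle f(v_1),f(v_1')\rangle\le-\frac12+6c$. Hence
$$\mathbb E\langle f(v_1),f(v_1')\rangle\le-\tfrac12+6c+\tfrac32p.$$
Let $W_k$ be the squared $L^2$ norm of the degree-$k$ spherical harmonic part of $f$, so that $\sum_kW_k=1$. The Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2) give
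$$\mathbb E\langle f(v_1),f(v_1')\rangle=\sum_k\lambda_kW_k,\qquad\lambda_k=\mathbb E\Big(-\tfrac12+\mathrm i\tfrac{\sqrt3}2\,\omega\Big)^k,$$
where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $\lambda_0=1$ and $\lambda_1=-\frac12$, while $|\lambda_k|\le\frac14+\frac3{4(d-1)}\le\frac13$ for $k\ge2$. The sum is therefore at least $-\frac12+\frac16(1-W_1)$, which gives $1-W_1\le45c$.

The degree-one part of $f$ is $x\mapsto\Pi x$ with $\Pi=\mathbb E\widehat\Pi$, and $\mathbb E\|\widehat\Pi-\Pi\|_F^2\le d^2/N$. By orthogonality,
$$\mathbb E\|f(v)-\widehat\Pi v\|^2\le1-W_1+d/N\le50c.$$
Given the first batch, $v'$ is also uniform, and $\widehat\Pi v'=\widehat\Pi v$. Hence $\mathbb E\|f(v)-f(v')\|^2\le200c$, and $\|f(v)-f(v')\|\le\frac12$ except with probability $0.08$.

Moreover, $\|v-v'\|^2=4(1-\|Pv\|^2)$ and $\mathbb E\|Pv\|^2\le\frac1{10}$. So $\|v-v'\|\ge1$ except with probability $2/15$. Both events hold with probability at least $3/4$. In that case $\{0,v,v'\}$ contains a bad pair, since otherwise $1\le\frac12+3c$. ∎

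## 4 What Can a History-Dependent Embedding Do?

### 4.1 Preserving All Distances in Polylogarithmic Dimension

**Theorem 4.** For all $\varepsilon,\eta\in(0,1/2]$ and $d\ge1$, there is a deterministic online algorithm that is $(\varepsilon,\eta)$-accurate on every finite or infinite sequence in $\mathbb B$. Its answer $y_j$ is supported on the first
$$\Big(\frac{\log(j+2)}{\varepsilon}\Big)^{C/\sqrt\varepsilon}\log^3\frac1\eta$$
coordinates.

For fixed $\varepsilon$, distortion $1+\varepsilon$ is thus achievable in dimension $\mathrm{polylog}(n)$ whenever the points are $2^{-\mathrm{polylog}(n)}$-separated.

**Remark 5.** Let $\mathsf k$ be a positive semidefinite kernel with $\mathsf k(a,a)\le1$. Incremental Cholesky factorization maps $n$ inputs online into the unit ball of $\mathbb R^n$, with the correct inner products. Prepend the point $0$, apply Theorem 4 with $\eta=\varepsilon$, and subtract the image of $0$. This yields features of dimension $(\varepsilon^{-1}\log n)^{O(1/\sqrt\varepsilon)}$ that reproduce every kernel value within $O(\varepsilon)$, even on adaptively chosen inputs.

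The construction has three steps.

1. We encode each point as a sequence of blocks. The blocks in any dyadic interval lie in a set of small entropy that is known when the interval ends, whatever the adversary does later.
2. We regroup the blocks so that each point uses few intervals.
3. We compress each interval by a JL map chosen for its whole set of possible values.

Fix $\beta\in(0,1/100]$, and put $L_t=6+\log_2t$ and $D_t=(L_t/\beta)^{1/\beta}$. A *dyadic interval* of height $h(I)=h\ge0$ is a set $I=\{a2^h+1,\dots,(a+1)2^h\}$, where $a\ge0$ is an integer. Its last element is $e(I)$ and its parent is $\hat I$. If $h\ge1$, its left and right halves are $I^-$ and $I^+$. For each $t\ge1$, exactly one dyadic interval $I_t$ satisfies $e(I_t^-)=t$. For a sequence $z=(z_s)_{s\ge1}$, we write $z_I=(z_s)_{s\in I}$.

### 4.2 A Code with Predictable Blocks

Each interval $I_t$ carries a split, which is trivial until time $t$ and is then replaced once. *Stage $t$* is the state in which the splits of $I_1,\dots,I_t$ have been replaced.

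At stage $t$, a point $x$ determines an *input* $u_I$ at every dyadic interval. Set $u_I=x$ for $I=\{1,\dots,2^h\}$ with $2^h>t$, and
$$u_{I^-}=\ell_I(u_I),\qquad u_{I^+}=r_I(u_I).$$
These rules are consistent because the split of $I_{2^h}$ is trivial when $2^h>t$. The *code* of $x$ is the sequence of blocks
$$z_s=\big(u_{\{s\}},\ \mu_{I_s}(u_{I_s})\big)\in\mathbb R^{2d},\qquad s\ge1.$$

When $x_t$ arrives, let $S_t$ consist of $0$ and the inputs of $x_1,\dots,x_t$ at $I_t$ in stage $t-1$. Give $I_t$ the split of Lemma 2 for $S_t$, with parameters $\beta$ and $\gamma=\beta^2/h(I_t)^2$.

**Lemma 6 (Properties of the Code).**

(a) The code of $x_j$ is the same at all stages $t\ge j-1$. Call it $z^j$. Then $z^j_s=0$ for $s>j$.

(b) For all $i,j$, we have $\|z^j\|\le2$ and
$$\big|\,\|z^i-z^j\|^2-\|x_i-x_j\|^2\big|\le8\beta^2\|x_i-x_j\|^2.$$

(c) For each dyadic $I$, with $t=e(I)$, there is a set $Z_I$ determined by $x_1,\dots,x_t$ that contains $z^j_I$ for all $j\ge t$. Its elements have norm at most $3$, and $\log\mathcal N(Z_I,\rho)\le D_t^C\log(2/\rho)$ for $0<\rho\le1$.

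*Proof.* (a) The split installed at time $t$ agrees with the trivial one on the inputs of $x_1,\dots,x_t$. So it changes nothing for these points.

Now consider stage $j-1$ and let $s>j$. The splits of $I_s$ and $I_{s-1}$ are trivial, so $\mu_{I_s}=0$ and $I_{s-1}^+$ has input $0$. Every split maps $0$ to $(0,0,0)$, and $s\in I_{s-1}^+$. Hence $u_{\{s\}}=0$.

(b) At any stage, feed two vectors at squared distance $E$ into a dyadic interval $J$. Define
$$E'=\sum_{s\in J}\|\Delta u_{\{s\}}\|^2+\sum_{I\subseteq J,\ h(I)\ge1}\|\Delta\mu_I\|^2.$$
Trivial splits also satisfy (2). Therefore
$$\|\Delta u_{I^-}\|^2+\|\Delta u_{I^+}\|^2\le\big(1+\beta^2/h(I)^2\big)\|\Delta u_I\|^2.$$
So the sum of $\|\Delta u_I\|^2$ over the intervals $I\subseteq J$ of any one height is at most $e^{2\beta^2}E\le2E$. Summing (2) over the tree telescopes to
$$|E'-E|\le2\beta^2E'+4\beta^2E.$$
It follows that
$$E'\le2E\qquad\text{and}\qquad|E'-E|\le8\beta^2E. \tag{3}$$
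Apply this at stage $\max(i,j)$, with $J=\{1,\dots,2^h\}$ and $2^h>\max(i,j)$. Then $E'=\|z^i-z^j\|^2$. Comparing $x_j$ with $0$ in the same way shows that its code and all its inputs have norm at most $2$.

(c) The largest dyadic interval ending at $t$ is $J=I_t^-$, so $I\subseteq J$. The blocks $z_J$ consist of $\mu_{I_t}(u_{I_t})$ and the outputs of the tree below $J$ on the input $\ell_{I_t}(u_{I_t})$. All the splits involved are final at time $t$.

Let $Z_I$ be the set of values of $z_I$ as $u_{I_t}$ ranges over the ball of radius $2$. By (3), its elements have norm at most $2\sqrt2$, and it is a $\sqrt2$-Lipschitz image of the set in Lemma 2(c). That lemma applies with $N=t+1$ and $\gamma\ge\beta^2/L_t^2$. ∎

### 4.3 Regrouping the Blocks

The code $z^j$ may have $j$ nonzero blocks. We now spread each block over the dyadic intervals that contain it, so that few intervals are used. The weights follow the exponential mechanism (McSherry and Talwar, 2007), with a score like those used for private interior points (Beimel et al., 2013; Bun et al., 2015).

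Let $z$ be a finitely supported sequence of blocks. For a dyadic $I$ with $z_I\ne0$, define
$$f_I=\frac1{h(I)+5},\qquad\sigma_I=\beta\log\frac{\|(z_s)_{s\ge\min I}\|}{\|z_I\|}+\log f_I.$$
Thus $\sigma_I$ is positive when $I$ holds only a small share of the tail that starts with it. Put
$$q_I=\begin{cases}\min(0,\ \sigma_I,\ -\sigma_{\hat I})&\text{if }h(I)\ge1,\\ \min(0,\ -\sigma_{\hat I})&\text{if }h(I)=0,\end{cases}\qquad g_I=\max(e^{q_I}-f_I,\ 0).$$
Set $g_I=0$ if $z_I=0$. Call $I$ *selected* if $g_I>0$. For a selected $I$ and $s\in I$, let
$$w_{I,s}=\frac{g_I}{\big(\sum_{J\ni s}g_J^2\big)^{1/2}},$$
where the sum is over dyadic $J$. All other weights are zero. Finally, define
$$Y_I(z)=(w_{I,s}z_s)_{s\in I},\qquad Y(z)=\bigoplus_IY_I(z).$$

The following lemma is proved in Appendix A.2.

**Lemma 7 (Regrouping).**

(a) If $z_s=0$ for all $s>j$, every selected interval has $e(I)\le j$.

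(b) For any two finitely supported sequences,
$$\big|\,\|\Delta Y\|^2-\|\Delta z\|^2\big|\le3400\,\beta^2\|\Delta z\|^2.$$

(c) Suppose that $\|z\|\le2$ and that every nonzero block satisfies $\|z_s\|\ge\eta/s$. Then the number of selected intervals with $e(I)\le t$ is at most
$$k_t=\big\lceil2L_t\big(1+L_t^{4/\beta}\log(4t^2/\eta^2)\big)\big\rceil\le D_t^C\log(1/\eta).$$

### 4.4 Proof of Theorem 4

**Nets.** For a dyadic $I$ with $e(I)=t$, consider all vectors $(w_s\zeta_s)_{s\in I}$, where $\zeta\in Z_I$ and $w:I\to[0,1]$ is a step function with at most $2k_t$ jumps. Choose a finite set $V_I$ that contains $0$ and approximates each of these vectors within $\rho=\eta/t$.

It suffices to approximate $\zeta$ within $\rho/2$, specify the positions of the jumps, and round the values of $w$ within $\rho/6$. By Lemma 6(c), we can therefore arrange
$$\log|V_I|\le D_t^C\log(4/\rho)+Ck_t\log(7t/\rho)\le D_t^C\log^2(1/\eta). \tag{4}$$
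The set $V_I$ is available at time $t$.

**Linear maps.** Let $T_{-1}=0$ and $T_a=2^{2^a}$ for $a\ge0$. This is the exponential doubling sequence used to keep logarithmic bounds when the horizon is unknown (Auer and Ortner, 2010; Besson and Kaufmann, 2018). *Epoch $a$* consists of the dyadic intervals with $T_{a-1}<e(I)\le T_a$. There are at most $2T_a$ of them.

By (4) and Fact 8, each $I$ in epoch $a$ has a linear map $\Pi_I$ into $\mathbb R^{m_a}$ that preserves distances in $V_I$ up to $1\pm\beta^2$. The dimension $m_a\le D_{T_a}^C\log^2(1/\eta)$ can be fixed in advance.

Next consider vectors made of one $\mathbb R^{m_a}$ component for each interval of epoch $a$. Those with at most $2k_{T_a}$ nonzero components lie in at most $(2T_a)^{2k_{T_a}}$ subspaces, each of dimension at most $2k_{T_a}m_a$. Fact 8 gives a matrix $\Gamma_a$, independent of the data, that preserves their norms up to $1\pm\beta^2$. It has at most $D_{T_a}^C\log^3(1/\eta)$ rows.

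All choices are made by rules fixed in advance, so the following algorithm is deterministic.

> **Algorithm 1.** On receiving $x_j$:
>
> 1. Install the split of $I_j$. Choose $V_I$ and $\Pi_I$ for every dyadic $I$ with $e(I)=j$.
> 2. Compute $z^j$. Obtain $\bar z^j$ from it by replacing every block with $\|z^j_s\|<\eta/s$ by zero.
> 3. Compute the weights $w_{I,s}$ of $\bar z^j$. For each selected $I$, let $v^j_I$ be a point of $V_I$ nearest to $(w_{I,s}z^j_s)_{s\in I}$. For all other $I$, let $v^j_I=0$.
> 4. Output the concatenation $y_j$, over $a=0,1,\dots$, of the vectors $\Gamma_a\big((\Pi_Iv^j_I)_{I\text{ in epoch }a}\big)$.

**Dimension.** By Lemmas 6(a) and 7(a), $v^j_I=0$ whenever $e(I)>j$. So the algorithm only uses maps that it has already chosen, and only epochs with $T_{a-1}<j$ contribute to $y_j$. There are at most $L_j$ such epochs, and they satisfy $T_a\le2j^2$. Hence $y_j$ is supported on the first $D_j^C\log^3(1/\eta)$ coordinates.

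**Accuracy.** Let $I$ be selected, with $e(I)=t$. The weight $w_{I,s}$ depends on $s\in I$ only through which selected subintervals of $I$ contain $s$. By Lemma 7(c), it has at most $2k_t$ jumps. Since $z^j_I\in Z_I$, the rounding error in step 3 is at most $\eta/e(I)$.

We have $\sum_Ie(I)^{-2}=\frac43\cdot\frac{\pi^2}6<2.2$ and $\|z^j-\bar z^j\|\le1.3\eta$. Also $\sum_Iw_{I,s}^2\le1$ for each $s$. Therefore $v^j=\bigoplus_Iv^j_I$ satisfies
$$\|v^j-Y(\bar z^j)\|\le\sqrt{2.2}\,\eta+1.3\,\eta\le3\eta.$$

Now follow a pair of points through the chain
$$x\ \to\ z\ \to\ \bar z\ \to\ Y(\bar z)\ \to\ v\ \to\ y.$$
The first and third steps change their distance by a factor $1\pm C\beta^2$, by Lemmas 6(b) and 7(b). The second and fourth steps change it by at most $6\eta$ each. In epoch $a$, the difference $v^i-v^j$ has at most $2k_{T_a}$ nonzero components, so the last step changes the distance by a factor $(1\pm\beta^2)^2$. Altogether,
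$$\big|\,\|y_i-y_j\|-\|x_i-x_j\|\,\big|\le C\beta^2\|x_i-x_j\|+C\eta.$$
Take $\beta$ to be a small constant multiple of $\sqrt\varepsilon$, and replace $\eta$ by $\eta/C$. ∎

## 5 Conclusion

Euclidean dimension reduction can be carried out online and deterministically, with distortion arbitrarily close to $1$. Against an adaptive adversary, letting the embedding depend on the history saves an exponential factor. Table 1 summarizes the results.

| Embedding | Oblivious adversary | Adaptive adversary |
|---|---|---|
| Fixed map, possibly random and nonlinear | $O(\log n)$ (JL) | $\Omega(n)$ (Theorem 3) |
| History-dependent | $O(\log n)$ (JL) | $\mathrm{polylog}(n)$, deterministic (Theorem 4) |

*Table 1: Number of coordinates for small fixed $\varepsilon$, $\eta=1/\mathrm{poly}(n)$ and $d\ge n$.*

We have not shown that the bound of Theorem 4 is optimal. We do not know whether $O_\varepsilon(\log n)$ coordinates suffice against an adaptive adversary, or whether the dependence on $\log(1/\eta)$ can be removed. We also make no claim about running time.

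## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 2, "Splitting"

We start from Kirszbraun extensions of a JL map and of its inverse. Composing such extensions is a device of Alestalo and Väisälä (1997) and Mahabadi et al. (2018). We then couple several copies of the composition through a rational function. The use of its residues follows the classical theory of Stieltjes functions.

**Parameters.** Put $p=\lceil(2/\beta)\log(16/\gamma)\rceil$ and $K=p/\beta$. Define nonzero numbers $c_1,\dots,c_p$ by
$$R_0(t)=\prod_{a=1}^p\frac{t-a}{t+a}=1-\sum_{a=1}^p\frac{c_a}{t+a}. \tag{5}$$
Let $\theta=R_0(K)$, $\alpha=\sqrt\theta$ and $\kappa=\alpha/(1+\theta)$. Then $R_0(-K)=1/\theta$. Since $\frac{1-x}{1+x}\le e^{-2x}$ on $[0,1)$, we have $0<\theta\le e^{-\beta p}$, and so $\alpha\le\gamma/16$.

By Lemma 10, the eigenvalues of the matrix $M=(1/(a+b))_{a,b\le p}$ lie in $[\lambda,p]$, where $\lambda=400^{-p}$. Put
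$$Q=5p^{3/2}/\lambda,\qquad\nu=1/(32Q^2).$$

By Fact 8, the set $\kappa S$ has a linear embedding into $\mathbb R^m$, with $m\le C\nu^{-4}\log N$, that multiplies each distance by a factor in $[(1+\nu^2)^{-1},1]$. Fact 9 extends this embedding from $\kappa S$ to a $1$-Lipschitz map $F:\mathbb R^d\to\mathbb R^m$. It also extends the inverse to a $(1+\nu^2)$-Lipschitz map $G:\mathbb R^m\to\mathbb R^d$. Then $F(0)=0$, and $G\circ F$ fixes $\kappa S$. Define the $(1+\nu^2)$-Lipschitz maps
$$P_a(y)=c_a\,G(F(y/c_a)).$$

**Step 1: a fixed point.** For $w\in\mathbb R^d$ and $A=(A_1,\dots,A_p)\in(\mathbb R^d)^p$, put
$$R(t)=w-\sum_a\frac{A_a}{t+a},\qquad B_a=R(a).$$
Thus $B=w\mathbf 1-MA$. Consider the equations
$$A_a=P_a(A_a+\nu B_a),\qquad a=1,\dots,p. \tag{6}$$
As a function of $A$, the right side has Lipschitz constant at most $(1+\nu^2)(1-\nu\lambda)\le1-\nu\lambda/2$. So (6) has a unique solution $A=A(w)$.

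For two values of $w$, we get $\|\Delta A\|\le(1-\nu\lambda/2)\|\Delta A\|+2\nu\sqrt p\,\|\Delta w\|$. Hence $\|\Delta A\|\le4\sqrt p\,\|\Delta w\|/\lambda$, and
$$\max(\|\Delta A\|,\|\Delta B\|)\le Q\|\Delta w\|. \tag{7}$$
Let $\pi_a=\langle\Delta A_a,\Delta B_a\rangle$, with positive and negative parts $\pi_a^+$ and $\pi_a^-$. Equation (6) gives
$$(1-2\nu^2)\|\Delta A_a\|^2\le\|\Delta A_a+\nu\Delta B_a\|^2.$$
Expanding the right side shows that $\pi_a\ge-\nu(\|\Delta A_a\|^2+\|\Delta B_a\|^2)$. By (7),
$$\sum_a\pi_a^-\le2\nu Q^2\|\Delta w\|^2=\tfrac1{16}\|\Delta w\|^2. \tag{8}$$

**Step 2: a residue identity.** The rational function $t\mapsto\langle\Delta R(t),\Delta R(-t)\rangle$ is even and tends to $\|\Delta w\|^2$ at infinity. It has at most simple poles, at $\pm1,\dots,\pm p$, and its residue at $a$ is $\pi_a$. Therefore
$$\langle\Delta R(t),\Delta R(-t)\rangle=\|\Delta w\|^2+\sum_a\frac{2\pi_a}a\cdot\frac{a^2}{t^2-a^2}.$$
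At $t=0$ the left side is a squared norm. Together with (8), this gives
$$\sum_a\frac{2\pi_a^+}a\le\tfrac98\|\Delta w\|^2.$$
At $t=K$, each factor $a^2/(K^2-a^2)$ lies in $[0,\frac43\beta^2]$. Consequently $X=\langle\Delta R(K),\Delta R(-K)\rangle$ satisfies
$$\big|X-\|\Delta w\|^2\big|\le\tfrac32\beta^2\|\Delta w\|^2. \tag{9}$$

**Step 3: the split.** Put $U=\alpha R(-K)$, $V=R(K)/\alpha$ and $u=U+V$. Then $\langle\Delta U,\Delta V\rangle=X$, so by (9),
$$\|\Delta u\|^2\ge4X\ge\|\Delta w\|^2. \tag{10}$$
The map $w\mapsto u$ is continuous by (7). By (10), it is injective and has closed image. Its image is open by invariance of domain, so it is a bijection of $\mathbb R^d$. We may thus regard all quantities as functions of $u$, and define
$$\ell=\frac{U-\theta V}{1-\theta},\qquad\mu=\sqrt2\,(w-\kappa u),\qquad r=\frac{V-\theta U}{1-\theta}.$$

*Property (a).* Let $x\in S$ and $w=\kappa x$. Taking $A_a=c_aw$ gives $R(t)=R_0(t)w$ and $B=0$, so this is the solution of (6). Then $U=w/\alpha$ and $V=\alpha w$. It follows that $u=x$, $\ell=x$ and $\mu=r=0$.

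*Property (b).* Since $\ell+r=u$, the left side of (2) equals $\big|\,\|\Delta\mu\|^2-2\langle\Delta\ell,\Delta r\rangle\big|$. Expanding the definitions gives
$$\langle\Delta\ell,\Delta r\rangle-X=\frac{\theta\,(4X-\|\Delta u\|^2)}{(1-\theta)^2}.$$
By (10), this is at most $2\theta\|\Delta u\|^2$ in absolute value. Also by (10),
$$\big|\,\|\Delta\mu\|^2-2\|\Delta w\|^2\big|\le2(2\kappa+\kappa^2)\|\Delta u\|^2\le6\alpha\|\Delta u\|^2.$$
Combining these two estimates with (9), the left side of (2) is at most
$$3\beta^2\|\Delta w\|^2+(4\theta+6\alpha)\|\Delta u\|^2\le2\beta^2\|\Delta\mu\|^2+13\alpha\|\Delta u\|^2.$$
Since $13\alpha\le\gamma$, this proves (2).

*Property (c).* Put $H_\pm=\sum_aA_a/(K\mp a)$, so that $R(-K)=w+H_+$ and $R(K)=w-H_-$. On substitution, $w$ cancels:
$$\ell=\frac{\alpha(H_++H_-)}{1-\theta},\qquad\mu=\frac{\sqrt2\,(H_--\theta H_+)}{1+\theta}.$$
As $K-a\ge p$, we have $\|H_\pm\|\le\|A\|$. So $(\ell,\mu)$ is a linear function of $A$ with norm at most $2$.

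By (6), $A_a=c_aG(\xi_a/c_a)$, where
$$\xi_a=c_aF\big((A_a+\nu B_a)/c_a\big)\in\mathbb R^m.$$
If $\|u\|\le2$, comparing with the input $0$ in (7) and (10) gives $\|\xi\|\le\|A+\nu B\|\le4Q$. Thus $Z$ lies in a $4$-Lipschitz image of a ball of radius $4Q$ in $\mathbb R^{pm}$, and
$$\log\mathcal N(Z,\rho)\le pm\log(1+32Q/\rho)\le e^{Cp}\log N\,\log(2/\rho).$$
The choice of $p$ gives the stated bound. ∎

### A.2 Proof of Lemma 7, "Regrouping"

(a) A selected singleton has a nonzero block, so it ends by time $j$. Now let $h(I)\ge1$, $e(I)\ge j$ and $z_I\ne0$. Then $\sigma_I=\log f_I$, and therefore $g_I=0$.

(b) Fix $s$ with $z_s\ne0$, and let $g=(g_I)_{I\ni s}$. All sufficiently large dyadic $I\ni s$ have $\sigma_I<0$. Take the largest dyadic $I\ni s$ of positive height with $\sigma_I\ge0$, or take $I=\{s\}$ if there is none. This interval has $q_I=0$, so $\|g\|\ge4/5$. In particular, $\phi=(w_{I,s})_{I\ni s}=g/\|g\|$ is a unit vector.

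Use primes for the second sequence. If $z_s=0$ or $z'_s=0$, block $s$ contributes exactly $\|z_s-z'_s\|^2$ to $\|\Delta Y\|^2$. Otherwise it contributes
$$\|\phi\otimes z_s-\phi'\otimes z'_s\|^2=\|z_s-z'_s\|^2+\|\phi-\phi'\|^2\langle z_s,z'_s\rangle. \tag{11}$$
In this case put
$$\Lambda_s=\max_{J\ni s}\Big|\log\frac{\|z_J\|}{\|z'_J\|}\Big|,$$
where $J$ ranges over all intervals of positive integers.

For a dyadic $I\ni s$, both $I$ and the tail starting at $\min I$ are intervals containing $s$. The same holds for $\hat I$. Hence $|q_I-q'_I|\le2\beta\Lambda_s$. The mean value theorem then gives
$$|g_I-g'_I|\le2\beta\Lambda_s\big(\max(g_I,g'_I)+f_I\big).$$
Let $G=\max(\|g\|,\|g'\|)\ge4/5$. Since $\sum_{I\ni s}f_I^2\le1/4$,
$$\|\phi-\phi'\|\le\frac{2\|g-g'\|}G\le4\beta\Lambda_s\Big(\sqrt2+\frac1{2G}\Big)\le9\beta\Lambda_s.$$
Sum (11) over $s$, and apply Lemma 11 to $a_s=\|z_s\|$ and $b_s=\|z'_s\|$. The total error is at most $81\cdot41\,\beta^2\|\Delta z\|^2\le3400\,\beta^2\|\Delta z\|^2$.

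(c) Let $I$ be selected, with $e(I)\le t$. Then $h(I)\le\log_2t$ and $e^{-\sigma_{\hat I}}>f_I$. Since $f_If_{\hat I}\ge L_t^{-2}$, this implies
$$\|z_{\hat I}\|^2\ge L_t^{-4/\beta}\,\|(z_s)_{s\ge\min\hat I}\|^2.$$
Fix a height, and list the distinct parents of such intervals from left to right as $J_1,\dots,J_b$. Put $\tau_i=\|(z_s)_{s\ge\min J_i}\|^2$. The parents are disjoint, so $\tau_{i+1}\le(1-L_t^{-4/\beta})\tau_i$.

We have $\tau_1\le4$. Also $\tau_b\ge\eta^2/t^2$, because $J_b$ contains a nonzero block of index at most $t$. Therefore
$$b\le1+L_t^{4/\beta}\log(4t^2/\eta^2).$$
There are at most $L_t$ heights, and each parent has two children. ∎

## Appendix B. Standard Facts and Elementary Inequalities

### B.1 Random Projections and Lipschitz Extension

**Fact 8.** Given $N\ge2$ subspaces of dimension at most $q$ in a Euclidean space, and $\delta\in(0,1/2]$, there is a linear map into $\mathbb R^m$, with $m\le C\delta^{-2}(q+\log N)$, that preserves the norm of every vector in these subspaces up to a factor $1\pm\delta$.

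This follows by a union bound from the tail bounds for the extreme singular values of a Gaussian matrix (Davidson and Szarek, 2001). The case $q=1$ gives the JL lemma.

**Fact 9 (Kirszbraun, 1934).** A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same Lipschitz constant.

### B.2 Eigenvalues of a Cauchy Matrix

**Lemma 10.** The eigenvalues of $M=(1/(a+b))_{a,b\le p}$ lie in $[400^{-p},p]$.

*Proof.* The matrix $M$ is the Gram matrix of the linearly independent functions $e^{-at}$ in $L^2(0,\infty)$. So it is positive definite, and its trace is at most $p$.

Evaluating (5) at $t=1,\dots,p$ gives $Mc=\mathbf 1$. With $D=\mathrm{diag}(1,\dots,p)$ we have $DM+MD=\mathbf 1\mathbf 1^\top$, and hence $M^{-1}D+DM^{-1}=cc^\top$. Taking residues in (5) and bounding a multinomial coefficient gives
$$|c_a|=a\,\frac{(p+a)!}{a!\,a!\,(p-a)!}\le a\,9^p.$$
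Therefore $\operatorname{tr}M^{-1}=\sum_ac_a^2/(2a)\le p^2\,81^p\le400^p$. ∎

### B.3 A Maximal Inequality for Ratios of Norms

**Lemma 11.** Let $a,b$ be finitely supported nonnegative sequences. When $a_sb_s>0$, put $\Lambda_s=\max_{J\ni s}|\log(\|a_J\|/\|b_J\|)|$, where $J$ ranges over intervals. Then
$$\sum_{s:\,a_sb_s>0}a_sb_s\Lambda_s^2\le41\,\|a-b\|^2.$$

*Proof.* We use twice the fact that a finite family of intervals has a subfamily with the same union that covers each point at most twice.

Put $m_s=a_s^2+b_s^2$ and $\psi_s=(a_s^2-b_s^2)/m_s$, ignoring indices with $m_s=0$. Then $\sum_sm_s\psi_s^2\le2\|a-b\|^2$. Let $\psi^*_s$ be the largest $m$-weighted average of $|\psi|$ over an interval containing $s$.

We follow the usual Hardy–Littlewood argument. Applying the covering fact to the part of $|\psi|$ that exceeds $x/2$ gives
$$\sum_{\psi_s^*>x}m_s\le\frac4x\sum_{|\psi_s|>x/2}m_s|\psi_s|.$$
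Multiplying by $2x$ and integrating over $x>0$ yields
$$\sum_sm_s(\psi^*_s)^2\le16\sum_sm_s\psi_s^2\le32\|a-b\|^2.$$
The weighted average of $\psi$ over $J$ equals $\tanh\log(\|a_J\|/\|b_J\|)$, so $\tanh\Lambda_s\le\psi_s^*$. Using $\min(x,1)^2\le2\tanh^2x$ and $a_sb_s\le m_s/2$, we obtain
$$\sum_sa_sb_s\min(\Lambda_s,1)^2\le32\|a-b\|^2. \tag{12}$$

Now let $x\ge1$. An interval $J$ with $|\log(\|a_J\|/\|b_J\|)|>x$ satisfies
$$\sum_{s\in J}a_sb_s\le\|a_J\|\,\|b_J\|\le\frac{(\|a_J\|-\|b_J\|)^2}{4\sinh^2(x/2)}\le3e^{-x}\|a_J-b_J\|^2.$$
The covering fact then gives $\sum_{\Lambda_s>x}a_sb_s\le6e^{-x}\|a-b\|^2$. Hence
$$\sum_sa_sb_s\max(\Lambda_s^2-1,0)\le\|a-b\|^2\int_1^\infty12xe^{-x}\,dx\le9\|a-b\|^2.$$
Adding (12) completes the proof. ∎
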